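# The Error Floor of Constrained Maximum Likelihood in a Latent Space Model for Multilayer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a network are analyzed jointly in the hope that more layers give better estimates of the latent positions they share. For the logistic model of Zhang, Xue and Zhu (2020), the error bound of the max-norm constrained maximum likelihood estimator contains a constant that does not decrease with the number of layers $R$. We show that this constant is attained. In an explicit rank-one example whose logits reach the constraint, the squared error exceeds a constant with probability at least $1/2$, for every $R$ and all large networks. We then determine how far the bound can be improved when the constraint level $\mu$ is fixed. Suppose there are $n$ nodes and $k$ latent dimensions, the connection matrices have singular values at least $\kappa$, and the true logits stay a distance $s$ from the constraint. The best bound on the expected error that is proportional to $\kappa^{-2}$ has order
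$$\kappa^{-2}\big(e^{-\Theta(ns^2)}+k/R+k^2/n\big).$$
The upper bound needs no growth conditions. The lower bound holds for large $n$, $k\le\sqrt n$ and $s\le\mu/2$, provided that $R\le n$ or $k$ exceeds a constant.

## 1. Introduction

Many network data sets record several kinds of ties among one set of nodes. A single layer gives limited information about each node, so it is natural to model the layers together and let them share latent positions. The benefit depends on whether the estimator can pool this information while also fitting the many parameters that belong to individual layers.

Zhang et al. (2020) studied this question in a model with shared positions $U$, layer-specific degree parameters and layer-specific connection matrices. They maximize the likelihood over all parameters whose logits are at most $\mu$ in absolute value. For $R=O(n)$, their Theorem 2 gives, with high probability,
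$$\min_{O^\top O=I_k}\|\widehat U-U_\star O\|_F^2\le C\kappa^{-2}\,(1+k^2/R).\tag{1}$$
For fixed $k$, the first term keeps this bound at its single-layer order. Their simulations show errors proportional to $1/R$, and later papers obtain nearly that rate for other estimators or related models. One might therefore expect that a better proof would remove the constant.

In this paper, we show that no proof can remove it. Section 3 describes the estimator and our main example. Section 4 gives the upper and lower bounds, and Section 5 discusses their scope.

Our contribution has two parts. The first is the example. Its layers are identically distributed and its signal is strong, yet no number of layers improves the order of the error. The second is a characterization of the best bound of the form (1), under the conditions of Corollary 1. The constant decays exponentially in $ns^2$, where $s$ is the distance of the true logits from the constraint. The term $k^2/R$ becomes $k/R+k^2/n$, and each of the three resulting terms is necessary.

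## 2. Related Work

The model builds on the single-network models of Hoff et al. (2002) and Ma et al. (2020). He et al. (2025) obtained the rate $1/R+1/n$, up to logarithms, in a Poisson model with degree parameters and $\Lambda^{(r)}=I_k$. Tian et al. (2024) obtained this rate in a model with shared and individual factors. Liu et al. (2026) developed inference under a low-rank assumption on the degree parameters.

The closest work is Xie & Huang (2026), who allow unrestricted degree parameters and connection matrices. For fixed $k$, bounded latent positions and a sufficiently large constraint set, their row-wise bound gives their maximum likelihood estimator a squared error of $O(\log n/R)$ when $R^{12}\log^4n=o(n)$. Their one-step estimator requires $R^2\log^2n=o(n)$. Our upper bound concerns only the Frobenius error, but it has no logarithms, no incoherence assumption and no restriction on $R$ or $k$. To our knowledge, the sharpness of (1) has not been established. Park & Arroyo (2026) give a minimax lower bound of single-layer order for a multilayer mixed membership model. That bound comes from an identifiability obstruction, whereas our floor is caused by the estimator.

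Several ideas below are borrowed. Bias from incidental parameters goes back to Neyman & Scott (1948), and likelihood theory on a boundary to Chernoff (1954) and Self & Liang (1987). Chatterjee (2014) showed that least squares under a convex constraint can be suboptimal. We project the score off the nuisance directions, as He et al. (2025) do, and use a covering argument familiar from tensor estimation (Han et al., 2022). Our weak-signal example exploits the finite-sample excess of the mean likelihood ratio statistic (Bartlett, 1937).

## 3. Model and Proposed Example

### 3.1. Model and Parameter Estimation

We observe symmetric binary matrices $A^{(1)},\dots,A^{(R)}$. The entries $A^{(r)}_{ij}$, $i\le j$, are independent Bernoulli variables with means $\sigma(\Theta^{(r)}_{ij})$, where $\sigma=\psi'$, $\psi(x)=\log(1+e^x)$, and
$$\Theta^{(r)}=\alpha^{(r)}1_n^\top+1_n\alpha^{(r)\top}+U\Lambda^{(r)}U^\top.\tag{2}$$
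Here $U\in\mathbb R^{n\times k}$ satisfies $U^\top U=nI_k$ and $U^\top1_n=0$, and each $\Lambda^{(r)}$ is symmetric.

Let $\mathcal F(\mu)$ be the compact set of tensors $\mathcal T=[\Theta^{(1)};\dots;\Theta^{(R)}]$ of the form (2) with all entries in $[-\mu,\mu]$. The estimator of Zhang et al. (2020) is
$$\widehat{\mathcal T}\in\arg\min_{\mathcal T\in\mathcal F(\mu)}L(\mathcal T),\qquad L(\mathcal T)=\sum_{r=1}^R\sum_{i,j=1}^n\big\{\psi(\Theta^{(r)}_{ij})-A^{(r)}_{ij}\Theta^{(r)}_{ij}\big\}.\tag{3}$$
As in their paper, the sum includes the diagonal. Our results hold for every measurable choice of the minimizer and of its factor $\widehat U$. A star marks true values, and $\mathrm{err}$ denotes the left side of (1). Positive constants $c,C$ depend only on $\mu$ and may change from line to line.

### 3.2. A Four-Block Example

Let $k=1$, $0\le s\le\mu/2$, and let $n$ be a multiple of four. Let $\theta\in\mathbb R^n$ take each of the values $1,\frac12,-\frac12,-1$ on $n/4$ nodes, and set
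$$\Theta_\star^{(r)}=(\mu-s)\,\theta\theta^\top,\qquad r=1,\dots,R.\tag{4}$$
Thus $\alpha_\star^{(r)}=0$, $U_\star=\sqrt{8/5}\,\theta$ and $\Lambda^{(r)}_\star=\frac58(\mu-s)$.

Informally, the following happens when $s=0$. The degree parameters need room of order $n^{-1/2}$ to fit the noise, and the nodes with $|\theta_i|=1$ have none. Each layer makes room by shrinking its connection parameter. The other nodes compensate by moving outward, by order $n^{-1/2}$ each. All layers push in the same direction, so pooling does not reduce this displacement.

## 4. Theoretical Results

We first specify the classes over which the error is measured.

**Definition 1 (Parameter class with margin).** *For $\kappa>0$ and $0\le s<\mu$, let $\mathcal P(\kappa,s)$ be the set of $\mathcal T_\star\in\mathcal F(\mu-s)$ with $\sigma_{\min}(\Lambda_\star^{(r)})\ge\kappa$ for all $r$.*

The bound (1) is stated for $\mathcal P(\kappa,0)$. This class is empty unless $\kappa\le\mu/\sqrt k$, since $n^2k\kappa^2\le\|\Theta_\star^{(r)}\|_F^2\le n^2\mu^2$.

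**Theorem 1.** *For all $n>k\ge1$, $R\ge1$ and $\mathcal T_\star\in\mathcal P(\kappa,s)$,*
$$\mathbb E\,\mathrm{err}\le C\kappa^{-2}\big(e^{-cns^2}+k/R+k^2/n\big).$$

The next result shows that the exponential term is present in the four-block example.

**Theorem 2.** *There is a constant $C$ such that the following holds with $\varepsilon=e^{-C(1+ns^2)}$. In example (4), if $n\ge1/\varepsilon$, then for every $R\ge1$,*
$$\mathbb P(\mathrm{err}\ge\varepsilon)\ge1/2.$$

Taking $s=0$ shows that the constant in (1) cannot be removed. Together, Theorems 1 and 2 show that in example (4), as $n,R\to\infty$, the expected error tends to zero if and only if $s\sqrt n\to\infty$. A second construction gives the dependence on $k$ and $\kappa$.

**Theorem 3.** *There is a constant $C$ such that the following holds with $\varepsilon=e^{-C(1+ns^2)}$. If $k\le\varepsilon n$ and $\kappa\le\varepsilon/\sqrt k$, then for every $R\ge1$ there is $\mathcal T_\star\in\mathcal P(\kappa,s)$ for which, with probability at least $1/2$,*
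$$\mathrm{err}\ge\varepsilon\min\big\{n,\ \kappa^{-2}(1+k/R+k^2/n)\big\}.$$

Hence the worst-case expected error over $\mathcal P(\kappa,0)$ has exact order $\kappa^{-2}(1+k/R+k^2/n)$ whenever $k\le cn$, $\kappa\le c/\sqrt k$ and this quantity is at most $n$. In that range, (1) is sharp when $k$ is bounded or $R\asymp n$.

A constant margin makes the exponential term negligible. It does not allow the term $k^2/n$ to be dropped, because at weak signal the likelihood prefers to fit noise on a small set of nodes.

**Theorem 4.** *There is $\eta=\eta(\mu)>0$ such that the following holds. If $\eta^{-2}\le k\le\eta n$, $R\ge n/(\eta^2k)$ and $\kappa=\eta\sqrt k/(2n)$, then there is $\mathcal T_\star\in\mathcal P(\kappa,\mu/2)$ for which, with probability at least $1/2$,*
$$\mathrm{err}\ge\eta^4nk=\tfrac14\eta^6\,\kappa^{-2}k^2/n.$$

Since $\mathrm{err}\le2nk$ always, this is a constant fraction of the largest possible error. We can now identify the best bound that is proportional to $\kappa^{-2}$.

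**Corollary 1.** *Let $\Gamma=\sup_{\kappa>0}\sup_{\mathcal T_\star\in\mathcal P(\kappa,s)}\kappa^2\,\mathbb E\,\mathrm{err}$. Suppose $n\ge C$, $k\le\sqrt n$, $s\le\mu/2$, and either $R\le n$ or $k\ge C$. Then*
$$c\big(e^{-Cns^2}+k/R+k^2/n\big)\le\Gamma\le C\big(e^{-cns^2}+k/R+k^2/n\big).$$

**Remark 1.** Using a correct bound on the logits can be harmful. If (3) is computed with $\mu+1$ in place of $\mu$, Theorem 1 bounds the expected error by $C\kappa^{-2}(k/R+k^2/n)$ over the whole original class $\mathcal P(\kappa,0)$. In example (4) with $s=0$ and $R=n$, loosening the constraint reduces the expected error by a factor of at least $cn$.

All proofs are in the Supplementary Material.

## 5. Conclusion and Discussion

We have shown that the constant in (1) reflects a real bias of the estimator (3), and that its size is governed by $ns^2$. A margin of $C\sqrt{\log n/n}$ is enough to obtain the rate $1/R$ for fixed $k$, fixed $\kappa$ and $R\le n$.

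Some questions remain. With a constant margin, we have shown that $\kappa^{-2}k^2/n$ is attained only at weak signal, and a smaller bound may hold for larger $\kappa$. Our constants depend on $\mu$, so sparse networks need a separate analysis. Finally, the results concern the estimator (3), to which (1) applies. They do not describe the gradient algorithm of Zhang et al. (2020), which does not impose the max-norm constraint.

# Supplementary Material

## A. Preliminaries

We usually omit the layer index. A calligraphic letter denotes the tensor formed by the corresponding $R$ matrices. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\circ$ is the entrywise product. Put
$$J=I-11^\top/n,\qquad M=U\Lambda U^\top=J\Theta J,\qquad E=A-\sigma(\Theta_\star),\qquad w=\psi''(\Theta_\star).$$
The entries of $w$ lie in $[c,1/4]$.

Let $Q$ and $\widehat Q$ be the projectors onto the column spaces of $U_\star$ and $\widehat U$, and let
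$$\delta=\|(I-Q)\widehat Q\|=\|(I-\widehat Q)Q\|=\|Q-\widehat Q\|/\sqrt2.$$
In terms of the principal angles $\phi_l$, we have $\delta^2=\sum\sin^2\phi_l$ and $\mathrm{err}=2n\sum(1-\cos\phi_l)$. Hence
$$n\delta^2\le\mathrm{err}\le2n\delta^2.\tag{5}$$

Write $a^\oplus=a1^\top+1a^\top$ and $\mathbb L_0=\{a^\oplus:a\in\mathbb R^n\}$. The orthogonal projection of a symmetric matrix $X$ onto $\mathbb L_0$ is $X-JXJ$, and
$$2n\|a\|^2\le\|a^\oplus\|^2\le4n\|a\|^2.\tag{6}$$

Call a random tensor $\mathcal W$ *sub-Gaussian* if $\mathbb Ee^{\langle\mathcal W,\mathcal X\rangle}\le e^{C\|\mathcal X\|^2}$ for all $\mathcal X$. By Hoeffding's lemma, $\mathcal E$ is sub-Gaussian. Let $\mathcal C(l,m)$ be the set of tensors with slices $F_1B^{(r)}F_2^\top$, where $F_1\in\mathbb R^{n\times l}$ and $F_2\in\mathbb R^{n\times m}$ are common to all layers. A difference of two elements of $\mathcal C(k,k)$ lies in $\mathcal C(2k,2k)$.

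**Lemma 1.** *Let $\mathcal W$ be sub-Gaussian and put $\omega_{l,m}=\sup\{\langle\mathcal W,\mathcal X\rangle:\mathcal X\in\mathcal C(l,m),\|\mathcal X\|\le1\}$. Then $\mathbb E\,\omega_{l,m}^2\le C\{n(l+m)+Rlm\}$.*

*Proof.* We may assume that $l,m\le n$, that $F_1,F_2$ have orthonormal columns, and that $\|\mathcal B\|\le1$. Take $1/4$-nets for $F_1,F_2$ in operator norm and for $\mathcal B$ in Frobenius norm. Their product has at most $9^{n(l+m)+Rlm}$ points. Replacing the factors by net points one at a time changes $\mathcal X$ by three elements of $\mathcal C(l,m)$, each of norm at most $1/4$. So $\omega_{l,m}$ is at most four times the maximum over the net, and a union bound finishes the proof. ∎

Let $\mathbb L$ be a fixed linear space of symmetric matrices. In each layer, define the *linearized fit* $Z\in\mathbb L$ and its residual $W$ by
$$\langle w\circ Z,X\rangle=\langle E,X\rangle\ \text{ for all }X\in\mathbb L,\qquad W=E-w\circ Z.$$
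Then $W\perp\mathbb L$. Since $Z$ is linear in $E$ and $\|Z\|\le C\|E\|$, the tensor $\mathcal W$ is sub-Gaussian. From now on, $\omega_{l,m}$ refers to this $\mathcal W$. Write $[z]_t=\max\{-t,\min\{t,z\}\}$ for $z$ clipped at level $t$.

**Lemma 2.** *Let $f$ be a linear functional on $\mathbb L$ with norm $|f|\le v$. Then $f(Z)=\langle E,X_f\rangle$ for a deterministic $X_f\in\mathbb L$ with $\|X_f\|\asymp|f|$. Consequently,*
$$\operatorname{Var}f(Z)\asymp|f|^2,\qquad\mathbb Ef(Z)^4\le Cv^4,\qquad\mathbb E\big(f(Z)-[f(Z)]_t\big)^2\le Cv^2e^{-ct^2/v^2}.$$

*Proof.* Choose $X_f\in\mathbb L$ with $f(X)=\langle w\circ X_f,X\rangle$ on $\mathbb L$. The bounds on $w$ give $\|X_f\|\asymp|f|$, and $f(Z)=\langle w\circ Z,X_f\rangle=\langle E,X_f\rangle$. The rest follows from independence and Hoeffding's inequality. ∎

We will expand the likelihood around $\widetilde\Theta=\Theta_\star+\widetilde Z$, where $\widetilde Z\in\mathbb L$ is a clipped version of $Z$. By Taylor's theorem,
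$$A-\sigma(\widetilde\Theta)=W+Y,\qquad\|Y\|^2\le\|Z-\widetilde Z\|^2+\sum_{i,j}\widetilde Z_{ij}^4.\tag{7}$$
Therefore
$$\mathrm{Gain}(\mathcal X):=L(\widetilde{\mathcal T})-L(\widetilde{\mathcal T}+\mathcal X)=\langle\mathcal W+\mathcal Y,\mathcal X\rangle-\beta(\mathcal X),\tag{8}$$
where $\beta(\mathcal X)$ is the sum of $\psi(\widetilde\Theta_{ij}+X_{ij})-\psi(\widetilde\Theta_{ij})-\psi'(\widetilde\Theta_{ij})X_{ij}$ over all entries and layers. We always have $\beta(\mathcal X)\le\|\mathcal X\|^2/8$.

Put $\mathcal D=\widehat{\mathcal T}-\widetilde{\mathcal T}$. In all uses below, $\|\widetilde\Theta\|_{\max}\le2\mu$. Strong convexity and the definition of $\widehat{\mathcal T}$ then give
$$\beta(\mathcal D)\ge c\|\mathcal D\|^2,\qquad\mathrm{Gain}(\mathcal D)\ge\mathrm{Gain}(\mathcal T'-\widetilde{\mathcal T})\ \text{ for all }\mathcal T'\in\mathcal F(\mu).\tag{9}$$

## B. Proof of Theorem 1

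Take $\mathbb L=\mathbb L_0$ and write $Z=a^\oplus$. For a level $t\le s/2$, let $\widetilde a_i=[a_i]_t$ and $\widetilde Z=\widetilde a^\oplus$. By (6), the functional $a^\oplus\mapsto a_i$ has norm at most $n^{-1/2}$. Lemma 2, (6) and (7) give
$$\mathbb E\|\mathcal Y\|^2\le CR\,(1+ne^{-cnt^2}).\tag{10}$$

Since $2t\le s$, we have $\widetilde{\mathcal T}\in\mathcal F(\mu)$, and so $\mathrm{Gain}(\mathcal D)\ge0$. Since $W\perp\mathbb L_0$, we have $\langle W,D\rangle=\langle W,JDJ\rangle$, where $JDJ=\widehat M-M_\star$. Thus (8) and (9) yield
$$\|\mathcal D\|\le C(\omega_{2k,2k}+\|\mathcal Y\|).\tag{11}$$

In each layer,
$$\|D\|\ge\|\widehat M-M_\star\|\ge\|(I-\widehat Q)M_\star\|\ge n\kappa\delta.$$
By (5), $\mathrm{err}\le2\|\mathcal D\|^2/(nR\kappa^2)$. Now take $t=s/2$ and apply (10), (11) and Lemma 1. ∎

## C. Proof of Theorem 2

We show that if $\widehat U$ is too close to $U_\star$, then some feasible direction increases the likelihood.

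Put $x=s\sqrt n$, $\lambda_\star=\mu-s$ and $\eta=\sqrt{\mathrm{err}}$. Let $S_+=\{i:\theta_i=1\}$ and $S_0=\{i:|\theta_i|=1/2\}$. For a vector $y$, let $y_0$ equal $y$ on $S_0$ and zero elsewhere. In each layer, set
$$\Delta=\widehat\Theta-\Theta_\star,\qquad\widehat E=A-\sigma(\widehat\Theta),\qquad\zeta=\|E\|_{\rm op}+\|\Delta\|.$$
Then $\|\widehat E\|_{\rm op}\le\zeta$, so
$$|\langle\widehat E,X\rangle|\le C\zeta\|X\|\quad\text{whenever }\operatorname{rank}X\le6.\tag{12}$$

Define the deterministic quantities
$$V=\lambda_\star(\theta_0\theta^\top+\theta\theta_0^\top),\qquad\gamma=\frac{\langle w\circ V,\Theta_\star\rangle}{\langle w\circ\Theta_\star,\Theta_\star\rangle},\qquad V_\perp=V-\gamma\Theta_\star.$$
Since $V_{ij}=\Theta_{\star,ij}(\mathbf 1_{i\in S_0}+\mathbf 1_{j\in S_0})$, we have $c\le\gamma\le2$. The matrix $w\circ V_\perp$ is orthogonal to $\theta\theta^\top$ by the choice of $\gamma$. Its $(i,j)$ entry is odd in $\theta_j$, because $\psi''$ is even. Its row sums therefore vanish, so it is also orthogonal to $\mathbb L_0$.

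**Step 1: a likely event.** Lemma 1, applied to one layer of $\mathcal E$ with $l=m=1$, gives $\mathbb E\|E\|_{\rm op}^2\le Cn$. From $L(\widehat{\mathcal T})\le L(\mathcal T_\star)$ and $\operatorname{rank}\Delta\le4$, we get
$$c\sum_r\|\Delta\|^2\le\sum_r\langle E,\Delta\rangle\le2\sum_r\|E\|_{\rm op}\|\Delta\|.$$
By Cauchy–Schwarz and Markov's inequality, with probability at least $3/4$,
$$\sum_r\zeta^2\le CnR,\qquad\sum_r|\langle E,V_\perp\rangle|\le CnR.\tag{13}$$

For a constant $C_1$ to be fixed in Step 3, let
$$\Sigma=\sum_{i\in S_+}\big((E1)_i-C_1(1+x)\sqrt n\big)_+.$$
Each $(E1)_i$ is a sum of $n$ independent, centered, bounded variables and has variance of order $n$. By the Berry–Esseen theorem, $\mathbb E\Sigma\ge2pn^{3/2}$ with $p=e^{-C_2(1+x^2)}$, provided $n\ge C/p^2$. The hypothesis $n\ge1/\varepsilon$ lets us assume this with as large a $C$ as we need.

Changing one edge changes $\Sigma$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}\Sigma\le Cn^2$. Hence $\mathbb P(\Sigma<pn^{3/2})\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the layers have $\Sigma\ge pn^{3/2}$.

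We work on the intersection of these two events. We may assume $\eta\le1/20$, since otherwise the claimed bound holds. Abbreviate $\mathsf e=R(n+\eta n^{3/2})$.

**Step 2: a feasible direction.** Put $\widehat\theta=\pm\sqrt{5/8}\,\widehat U$, with the sign chosen so that $\|\widehat\theta-\theta\|\le\eta$. Write $\widehat\Theta=a^\oplus+\lambda\widehat\theta\widehat\theta^\top$, where $a$ and $\lambda$ depend on the layer. Then $J\Delta J=\lambda\widehat\theta\widehat\theta^\top-\lambda_\star\theta\theta^\top$. Taking the trace of this matrix, which has rank at most two, and using (6), we obtain
$$|\lambda-\lambda_\star|\le C\zeta/n,\qquad\|a\|_1\le\zeta.\tag{14}$$

Let $y$ be $\widehat\theta$ shifted by a constant so that $\max_i y_i=-\min_iy_i$. Then $\|y-\theta\|_\infty\le2\eta$, and so $|y_i|\le\frac23\|y\|_\infty$ on $S_0$. We can rewrite $\widehat\Theta=b^\oplus+K$ with $K=\lambda yy^\top$ and some vector $b$. Applying the identity
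$$\widehat\Theta_{ii}+\widehat\Theta_{jj}-2\widehat\Theta_{ij}=\lambda(y_i-y_j)^2$$
at a largest and a smallest coordinate of $y$ gives $\|K\|_{\max}\le\mu$. In particular, $|\lambda|\le2\mu$.

For $0<u\le1/6$, let $K(u)=\lambda(y+uy_0)(y+uy_0)^\top$ and
$$\Theta(u)=(1-6u)b^\oplus+K(u)=(1-6u)\widehat\Theta+6u\Big\{K+\frac{K(u)-K}{6u}\Big\}.$$
If $i,j\notin S_0$, the $(i,j)$ entry in braces equals $K_{ij}$. Otherwise, $|K_{ij}|\le2\mu/3$ and $|K(u)_{ij}-K_{ij}|\le3u|K_{ij}|$. In both cases the entry in braces is at most $\mu$ in absolute value, so $\|\Theta(u)\|_{\max}\le\mu$.

The vector $y+uy_0$ is nonconstant and common to all layers. After centering and rescaling it, we see that the tensor with slices $\Theta(u)$ lies in $\mathcal F(\mu)$. Optimality at $u=0$ gives
$$\sum_r\langle\widehat E,\dot\Theta\rangle\le0,\qquad\dot\Theta=\lambda(y_0y^\top+yy_0^\top)-6b^\oplus.$$
By (14) and $b^\oplus=\Delta+\Theta_\star-K$, the matrix $\dot\Theta-V$ has norm at most $C(\zeta+\eta n)$. It has rank at most six, so (12) and (13) give
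$$\sum_r\langle\widehat E,V\rangle\le C\mathsf e.\tag{15}$$

Next, write $\Delta=a^\oplus+(\lambda-\lambda_\star)\theta\theta^\top+N$, where $N=\lambda(\widehat\theta\widehat\theta^\top-\theta\theta^\top)$ satisfies $\|N\|\le C\eta\sqrt n$. Taylor's theorem and the orthogonality properties of $w\circ V_\perp$ give
$$\big|\langle\widehat E,V_\perp\rangle-\langle E,V_\perp\rangle+\langle N,w\circ V_\perp\rangle\big|\le C\|\Delta\|^2.$$
Thus $\sum_r|\langle\widehat E,V_\perp\rangle|\le C\mathsf e$. With (15) and $\gamma\ge c$, this yields $\sum_r\langle\widehat E,\Theta_\star\rangle\le C\mathsf e$. Applying (12) to $\Delta$, we conclude that
$$\sum_r\langle\widehat E,\widehat\Theta\rangle\le C\mathsf e.\tag{16}$$

**Step 3: the constraint prevents the degrees from being fitted.** Any one layer of $\widehat{\mathcal T}$ can be moved along the segment toward $(\frac\mu2\operatorname{sign}(\widehat E1))^\oplus$ without leaving $\mathcal F(\mu)$. By optimality,
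$$\langle\widehat E,\widehat\Theta\rangle\ge\mu\|\widehat E1\|_1.\tag{17}$$

Fix $i\in S_+$ and put $f_i=\sum_j|\Delta_{ij}-a_i|$. By (14), $f_i\le C\zeta+\sum_j|N_{ij}|$. The constraint gives $\Delta_{ij}\le s$ for all $j\in S_+$, and averaging over these $j$ gives $a_i\le s+4f_i/n$. Hence
$$(\widehat E1)_i\ge(E1)_i-\tfrac14\sum_j(\Delta_{ij})_+\ge(E1)_i-\tfrac14(ns+5f_i).$$
Since $\sum_{i,j}|N_{ij}|\le C\eta n^{3/2}$, it follows that
$$\|\widehat E1\|_1\ge\sum_{i\in S_+}\big((E1)_i-C(ns+\zeta)\big)_+-C\eta n^{3/2}.$$

By (13), at least three quarters of the layers have $\zeta\le C\sqrt n$. Choose $C_1$ so that the last sum is at least $\Sigma$ in those layers. The constants that determine this choice do not depend on $C_1$. At least $R/4$ of those layers also have $\Sigma\ge pn^{3/2}$.

Now (16) and (17) give $p\le C(n^{-1/2}+\eta)$. Since $np^2$ is sufficiently large, $\eta\ge cp$. Thus $\mathrm{err}\ge cp^2\ge\varepsilon$. ∎

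## D. Proof of Theorem 3

We need a symmetric $k\times k$ matrix $H$ with entries in $[-1,1]$, singular values in $[\sqrt k/2,\sqrt k]$, and at least $k^2/16$ entries equal to $\pm1$. For $k=1$, take $H=1$. Otherwise, let $k_1\in(k/4,k/2]$ be a power of two and let $k_2=k-k_1$. Take $H=\operatorname{diag}(H_1,H_2)$, where $H_1$ is the Sylvester–Hadamard matrix of order $k_1$ and $(H_2)_{lm}=\sin(2\pi lm/k_2+\pi/4)$. The required properties follow from $H_1^2=k_1I$ and $H_2^2=(k_2/2)I$.

For even $b$, a *sign matrix with block size $b$* is an $n\times k$ matrix whose columns have disjoint supports, each consisting of $b/2$ entries $1$ and $b/2$ entries $-1$. The following standard Fano argument handles small $R$.

**Lemma 3.** *If $k\le cn$ and $\kappa\le c/\sqrt k$, then for every $R$ and every estimator there is $\mathcal T_\star\in\mathcal P(\kappa,\mu/2)$ for which $\mathrm{err}\ge c\min\{n,k/(\kappa^2R)\}$ with probability at least $1/2$.*

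*Proof.* Let $\Phi$ be a sign matrix with $n/4\le kb\le n/2$, and let $m=\lfloor n/4\rfloor$. For $\xi\in\{\pm1\}^{m\times k}$, let $F_\xi$ contain $\xi H^{-1}$ and $-\xi H^{-1}$ on two fixed disjoint sets of $m$ rows where $\Phi$ vanishes, and zeros elsewhere. With $c_0$ small, put
$$\tau=8\kappa\sqrt k,\qquad v^2=c_0\min\Big\{\frac1k,\frac1{\kappa^2nR}\Big\},\qquad\Psi_\xi=\Phi+vF_\xi.$$
Let every layer equal $\Theta_\xi=\tau\Psi_\xi H\Psi_\xi^\top$.

The matrix $\Psi_\xi$ is centered and $\Psi_\xi^\top\Psi_\xi\succeq bI$. So the $k$ nonzero singular values of $\Theta_\xi$ are at least $\tau b\sqrt k/2\ge n\kappa$. Also,
$$\|\Theta_\xi-\tau\Phi H\Phi^\top\|_{\max}\le\tau\max\{v,2v^2\sqrt k\}\le2\tau v.$$
These tensors therefore lie in $\mathcal P(\kappa,\mu/2)$, and their pairwise Kullback–Leibler divergences are at most $CRn^2\tau^2v^2\le Cc_0nk$.

In fixed orthonormal coordinates, $\Psi_\xi/\sqrt b=\binom IT$ with $\|T\|=v\|F_\xi\|/\sqrt b\le1$. For two such matrices, with column-space projectors $Q_T$ and $Q_{T'}$,
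$$T-T'=(-T',\ I)(Q_T-Q_{T'})\binom IT.$$
Hence $\|T-T'\|\le2\|Q_T-Q_{T'}\|$.

The Varshamov–Gilbert bound supplies at least $2^{mk/8}$ values of $\xi$ at pairwise Hamming distance at least $mk/8$. For any two of them, $\|T-T'\|^2\ge v^2m/b\ge cv^2k$. By (5), their latent position matrices are at squared distance at least $cnkv^2$ after any rotation. Fano's inequality (Tsybakov, 2009, Chapter 2) completes the proof. ∎

Put $x=s\sqrt n$ and $d=n+k^2$. Let $p=e^{-C_3(1+x^2)}$ and $q=\lceil C_4/p\rceil$, where $C_3$ and then $C_4$ are chosen large below. Unnumbered constants do not depend on $q$. By enlarging the constant in the theorem, we may assume $\varepsilon\le cq^{-18}$.

If $Rd\le2qnk$, then $1+k/R+k^2/n\le3qk/R$, and Lemma 3 proves the theorem. So assume $Rd>2qnk$. Since $d\le2nk$, this implies $R\ge q$.

**Step 1: construction.** Let $h$ be the largest even integer with $kh(1+q^4)\le n$. Let $\Phi\in\mathbb R^{n\times k}$ have columns with disjoint supports. Each column has $h$ entries $\pm1$ and $hq^4$ entries $\pm1/q$, with balanced signs in both groups. Let $S$ be the set of rows that contain $\pm1$. Then $\Phi^\top1=0$ and $\Phi^\top\Phi=\nu I$, where $\nu=h(1+q^2)$. Moreover,
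$$\frac n{4q^4}\le|S|=kh\le\frac n{q^4},\qquad\frac n{4q^2}\le k\nu\le\frac{2n}{q^2}.$$

Define
$$\rho=n^{-1/2}+\nu^{-1},\quad t=\sqrt q\,\rho,\quad\tau=\max\{8q^2\kappa\sqrt k,\ q^3t\},\quad G=\sqrt R\,\rho n/q^2.$$
Then $G\asymp\sqrt R\,(\sqrt n/q^2+k)$, so
$$c\sqrt{Rd}/q^2\le G\le C\sqrt{Rd},\qquad G\ge c\sqrt q.\tag{18}$$
The hypotheses give $s\le x\sqrt\varepsilon$ and $\rho\le\sqrt\varepsilon+4q^2\varepsilon$. Hence $s,\tau\le\mu/4$. Let every layer equal
$$\Theta_\star=(\mu-s-\tau)11^\top+\tau\Phi H\Phi^\top.$$
Here $\Lambda_\star=\tau\nu H/n$ has smallest singular value at least $\kappa$, so $\mathcal T_\star\in\mathcal P(\kappa,s)$. The set $\Omega=\{(i,j)\in S^2:\Theta_{\star,ij}=\mu-s\}$ has at least $|S|^2/32$ elements.

Take $\mathbb L=\{a^\oplus+\Phi B\Phi^\top:B=B^\top\}$. For $X=a^\oplus+\Phi B\Phi^\top$, we have $\|X\|^2=\|a^\oplus\|^2+\nu^2\|B\|^2$. The functionals $a_i$, $B_{lm}$ and $X_{ij}$ therefore have norms at most $n^{-1/2}$, $\nu^{-1}$ and $2\rho$, respectively. For $i,j\in S$, testing with a single coordinate of $a$, or a single symmetric pair of entries of $B$, shows that $X_{ij}$ has norm at least $\rho/4$. Finally,
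$$\|X_{S\times S}\|\le2\sqrt{kh}\,\|a\|+h\|B\|\le3q^{-2}\|X\|.\tag{19}$$

Write $Z=a^\oplus+\Phi B\Phi^\top$. Clip every entry of $a$ and $B$ at level $t$ to obtain $\widetilde Z=\widetilde a^\oplus+\Phi\widetilde B\Phi^\top$. Then $\|\widetilde Z\|_{\max}\le3t\le\mu/q^3$. Lemma 2 gives $\mathbb E\|\widetilde Z\|^2\le Cd$ and $\mathbb E\|Z-\widetilde Z\|^2\le Cde^{-cq}$. By (7), $\mathbb E\|Y\|^2\le Cd\,(e^{-cq}+q^{-6})$.

By (18), Lemma 1 and Markov's inequality, with probability at least $9/10$,
$$\|\mathcal Z-\widetilde{\mathcal Z}\|+\|\mathcal Y\|\le CG/\sqrt q,\qquad\|\widetilde{\mathcal Z}\|+\omega_{2k,2k}\le C\sqrt{Rd}.\tag{20}$$
Let $N=\widehat M-Q\widehat MQ$. This is the component of $D$ orthogonal to $\mathbb L$, and $\mathcal N\in\mathcal C(2k,2k)$.

**Step 2: feasibility is expensive at the true positions.** For $(i,j)\in\Omega$, Lemma 2 gives $Z_{ij}=\langle E,X_f\rangle$ with $X_f\in\mathbb L$ and $\|X_f\|\asymp\rho$. Since $\|X_f\|_{\max}\le2\rho\|X_f\|$, the Berry–Esseen error for $Z_{ij}$ is at most $C\rho\le C/q^3$. Also, $s+\rho\le(1+x)\rho$. For suitable $C_3$ and all large $C_4$, it follows that $\mathbb P(Z_{ij}\ge s+\rho)\ge p$.

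Let $K$ count the triples $(r,i,j)$ with $(i,j)\in\Omega$ and $Z_{ij}^{(r)}\ge s+\rho$. Independence of the layers gives $\operatorname{Var}K\le|\Omega|\,\mathbb EK$. Thus $K\ge pR|\Omega|/2$ with probability at least $1-4/(pR)\ge9/10$.

At each counted triple, the constraint forces $(\widehat\Theta-\Theta_\star-Z)_{ij}\le-\rho$. This matrix equals $D-(Z-\widetilde Z)$, which is the orthogonal sum of an element of $\mathbb L$ and $N$. By (19),
$$\rho\sqrt K\le3q^{-2}\big(\|\mathcal D\|+\|\mathcal Z-\widetilde{\mathcal Z}\|\big)+\|\mathcal N\|.$$
Using (20) and the size of $\Omega$, we obtain
$$c\sqrt p\,G\le\|\mathcal D\|+G/\sqrt q+q^2\|\mathcal N\|.\tag{21}$$

**Step 3: feasibility is cheap if the positions move.** Let $u=3t/\tau\le1/2$, and obtain $\Phi'$ from $\Phi$ by multiplying the rows in $S$ by $1-u$. Put
$$\Theta'=(\mu-s-\tau)11^\top+\widetilde a^\oplus+\Phi'(\tau H+\widetilde B)\Phi'^\top.$$
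The columns of $\Phi'$ are centered and orthogonal, and $\|\Phi'\|_{\max}=1-u$. Therefore
$$\|\Theta'\|_{\max}\le(\mu-s-\tau)+2t+(1-u)\tau+t\le\mu,$$
and $\mathcal T'\in\mathcal F(\mu)$.

Let $V(B)=\Phi'B\Phi'^\top-\Phi B\Phi^\top$, so that $\|V(B)\|\le2u\sqrt{h\nu}\,\|B\|$. Then $\mathcal T'-\widetilde{\mathcal T}=\mathcal V_1+\mathcal V_2$, with slices $V(\tau H)$ and $V(\widetilde B)$. Since $\|H\|\le k$, $\|\widetilde B\|\le kt$ and $t/\tau\le q^{-3}$,
$$\|\mathcal V_1\|\le6tk\sqrt{h\nu R}\le CGq^{-1/2},\qquad\|\mathcal V_2\|\le CGq^{-7/2}.$$

The tensor $\mathcal V_1$ is deterministic. So, with probability at least $9/10$, $|\langle\mathcal W,\mathcal V_1\rangle|\le CG/\sqrt q\le CG^2/q$. By (18) and (20), we also have $|\langle\mathcal W,\mathcal V_2\rangle|\le\omega_{2k,2k}\|\mathcal V_2\|\le CG^2/q$.

We now work on the intersection of the three events, which has probability at least $7/10$. By (8) and (20), $\mathrm{Gain}(\mathcal T'-\widetilde{\mathcal T})\ge-CG^2/q$. Since $\langle\mathcal W,\mathcal D\rangle=\langle\mathcal W,\mathcal N\rangle$, (9) and (20) give
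$$\|\mathcal D\|^2\le CG^2/q+C\sqrt{Rd}\,\|\mathcal N\|.\tag{22}$$

**Step 4: conclusion.** Put $z=q^2\|\mathcal N\|/G$. Combining (18), (21) and (22) gives
$$c\sqrt p\le q^{-1/2}+\sqrt z+z.$$
For $C_4$ large, this forces $z\ge cp\ge c/q$. Hence $\|\mathcal N\|\ge cq^{-5}\sqrt{Rd}$.

Since $\|\mathcal N\|\le\|\mathcal D\|$, (22) also gives $\|\mathcal D\|\le C\sqrt{Rd}$. Thus $\|\widehat{\mathcal M}-\mathcal M_\star\|\le\|\mathcal D\|+\|\widetilde{\mathcal Z}\|\le C\sqrt{Rd}$. In each layer, $N=(I-Q)\widehat M+Q\widehat M(I-Q)$ and $\widehat M=\widehat Q\widehat M$, so
$$\|N\|\le2\delta\big(\|M_\star\|_{\rm op}+\|\widehat M-M_\star\|\big).$$
Here $\|M_\star\|_{\rm op}\le\tau\nu\sqrt k\le C(n\kappa+q^4\sqrt d)$. Summing squares over the layers gives
$$cq^{-5}\sqrt d\le\delta\,(n\kappa+q^4\sqrt d).$$
By (5), $\mathrm{err}\ge cq^{-18}\min\{n,\kappa^{-2}d/n\}$. Since $k/R\le d/n=1+k^2/n$, the theorem follows. ∎

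## E. Proof of Theorem 4

The constants in this proof do not depend on $\eta$, which is chosen small at the end. Put $G^2=Rk^2$. The hypotheses give $nk\le\eta^2G^2$ and $R\ge\eta^{-3}$.

Let $\Phi$ be a sign matrix with $n/4\le kb\le n/2$, and let every layer equal $\Theta_\star=M_\star=(\eta/b)\Phi H\Phi^\top$. Then $\mathcal T_\star\in\mathcal P(\kappa,\mu/2)$ and $\|\mathcal M_\star\|\le\eta G$.

Use $\widetilde{\mathcal T}$ from Section B with $t=\eta$, so that $\|\widetilde\Theta\|_{\max}\le3\eta$. By (10), $\mathbb E\|\mathcal Y\|^2\le CR/\eta^2\le C\eta^2G^2$. Let $j_0=\lfloor\eta^2k\rfloor$. By Lemma 1, (11) and Markov's inequality, with probability at least $9/10$,
$$\|\mathcal Y\|+\omega_{j_0,k}\le C\eta G,\qquad\omega_{2k,2k}+\|\mathcal D\|+\|\widehat{\mathcal M}\|\le CG.\tag{23}$$

Let $\beta_0(\mathcal X)=\sum_{r,i,j}\log\cosh(X^{(r)}_{ij}/2)$, which is $\beta$ with base point zero. Since $|\psi'''|\le\psi''$, we have $e^{-3\eta}\beta_0\le\beta\le e^{3\eta}\beta_0$. Hence, on (23), whenever $\|\mathcal X\|\le CG$,
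$$\big|\mathrm{Gain}(\mathcal X)-\langle\mathcal W,\mathcal X\rangle+\beta_0(\mathcal X)\big|\le C\eta G^2.\tag{24}$$

**Step 1: the gain near the true positions.** With $N=\widehat M-Q\widehat MQ$,
$$\langle W,D\rangle=\langle QWQ,D\rangle+\langle W,N\rangle.$$
The weights $w$ are constant on each pair of blocks, and the signs within each block are balanced. As $Z\in\mathbb L_0$, this gives $\Phi^\top(w\circ Z)\Phi=0$. So the entries of $QWQ$ on the block pair $(l,l')$ are $\pm T_{ll'}/b^2$, where $T=\Phi^\top E\Phi$.

For real $f$ and $|y|\le2\mu$,
$$fy-\log\cosh(y/2)\le2f^2+Cf^4.$$
Indeed, the left side is nonpositive unless $|y|\le C|f|$, and $\log\cosh(y/2)\ge y^2/8-y^4/192$. Applying this entrywise gives
$$\sum_r\langle QWQ,D\rangle-\beta_0(\mathcal D)\le\sum_r\Upsilon,\qquad\Upsilon=\sum_{l,l'}\Big(\frac{2T_{ll'}^2}{b^2}+\frac{CT_{ll'}^4}{b^6}\Big).$$
We have $\mathbb ET_{ll'}^2\le b^2/4$ for $l\ne l'$, $\mathbb ET_{ll}^2\le b^2/2$, and $\mathbb ET_{ll'}^8\le Cb^8$. Since $1/k\le\eta$ and $1/b\le4\eta$, it follows that $\mathbb E\Upsilon\le(\frac12+C\eta)k^2$ and $\mathbb E\Upsilon^2\le Ck^4$. By Chebyshev's inequality, $\sum_r\Upsilon\le(\frac12+C\eta)G^2$ with probability at least $9/10$.

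Suppose now that $\delta^2\le\eta^4k$. By the singular value decomposition, $(I-Q)\widehat Q=K_1+K_2$, where $\|K_1\|_{\rm op}\le\eta$, $\|K_2\|_{\rm op}\le1$ and $\operatorname{rank}K_2\le j_0$. Since $W$ is symmetric,
$$\langle W,N\rangle=\langle W,(K_1+K_2)\widehat M(I+Q)\rangle.$$
By (23), $|\langle\mathcal W,\mathcal N\rangle|\le2(\eta\,\omega_{k,k}+\omega_{j_0,k})\|\widehat{\mathcal M}\|\le C\eta G^2$. With (24), we have shown on these events that
$$\delta^2\le\eta^4k\quad\Longrightarrow\quad\mathrm{Gain}(\mathcal D)\le(\tfrac12+C\eta)G^2.\tag{25}$$

**Step 2: a better fit on small blocks.** Let $z_0=\min\{1,\mu/4\}$. Fix an even $b'$, depending only on $\mu$, such that $m=b'^2$ satisfies
$$2me^{-mz_0^2/2}\le\gamma:=\frac1{40m}.$$
For $\eta\le1/(2b')$, there is a sign matrix $\Phi'$ with block size $b'$ supported on rows where $\Phi$ vanishes.

For $l\ne l'$, the variable $z_{ll'}=2(\Phi'^\top E\Phi')_{ll'}/m$ is an average of $m$ independent uniform signs. Set $B_{ll'}=2z_{ll'}\mathbf 1\{|z_{ll'}|\le z_0\}$ and $B_{ll}=0$, and put
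$$\Theta'=\widetilde Z+\Phi'B\Phi'^\top.$$
Then $\mathcal T'\in\mathcal F(\mu)$. The tensor $\mathcal D'=\mathcal T'-\widetilde{\mathcal T}$ has norm at most $CG$. Its slices are $\Phi'B\Phi'^\top-M_\star$, and these two terms have disjoint supports.

By (23), the term $-M_\star$ contributes at least $-C\eta G^2$ to $\langle\mathcal W,\mathcal D'\rangle-\beta_0(\mathcal D')$. Since $w=1/4$ on the small blocks, $\Phi'^\top W\Phi'=\Phi'^\top E\Phi'$. The other term therefore contributes
$$\sum_r\sum_{l\ne l'}m\,(z_{ll'}^2-\log\cosh z_{ll'})\,\mathbf 1\{|z_{ll'}|\le z_0\}.$$

For $|z|\le1$, we have $\log\cosh z\le z^2/2-z^4/12+z^6/45\le z^2/2-z^4/20$. Also, $\mathbb Ez_{ll'}^2=1/m$ and $\mathbb Ez_{ll'}^4\ge1/m^2$. By Hoeffding's inequality, each summand has mean at least
$$\frac12+\frac1{20m}-2me^{-mz_0^2/2}\ge\frac12+\gamma.$$
Each summand lies in $[0,m]$. By Chebyshev's inequality over the layers, the double sum is at least $(\frac12+\gamma-C\eta)G^2$ with probability at least $9/10$. On this event and (23), the bound (24) gives
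$$\mathrm{Gain}(\mathcal D')\ge(\tfrac12+\gamma-C\eta)G^2.\tag{26}$$

Choose $\eta$ with $2C\eta<\gamma$. On an event of probability at least $7/10$, (9), (25) and (26) rule out $\delta^2\le\eta^4k$. The theorem follows from (5). ∎

## F. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, it suffices to treat the three terms separately.

Lemma 3 with $\kappa=c/\sqrt k$ gives $\Gamma\ge c\min\{n/k,k/R\}$. Since $k\le\sqrt n$, this is $\Gamma\ge ck/R$.

Let $\eta$ be the constant in Theorem 4, and take $n$ large enough that $\sqrt n\le\eta n$. If $k\ge\eta^{-2}$ and $R\ge n/(\eta^2k)$, that theorem gives $\Gamma\ge ck^2/n$. In every other case allowed by the corollary, $k^2/n\le Ck/R$, so the same conclusion holds.

Finally, let $\varepsilon$ be as in Theorem 3. If $k\le\varepsilon n$, that theorem with $\kappa=\varepsilon/\sqrt k$ gives
$$\Gamma\ge\frac\varepsilon2\min\{n\varepsilon^2/k,\,1\}\ge\frac{\varepsilon^2}2.$$
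Otherwise, $\Gamma\ge ck^2/n\ge c\varepsilon$. In both cases, $\Gamma\ge ce^{-Cns^2}$. ∎
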